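# Generalized Dynamic Factor Models and Volatilities: The Number of Factors and the Limits of Linear Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step factor methods assume finitely many factors both in a panel of returns and in the panel of their log-squared innovations. We ask what the first assumption implies about the second. Suppose that the common return shocks have a positive continuous density given the past and the current idiosyncratic shocks, and that idiosyncratic variances are bounded relative to the squared loadings. The number of dynamic factors of a stationary log-volatility panel is then at least an explicit number, which is attained in i.i.d. exact factor models. That number is infinite when, for instance, the loadings have a density and there are two or more return factors. Under the same conditions, no linear filter of the log-volatility proxies with bounded gross weight consistently recovers a stochastic volatility shock.

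For a model with one multiplicative volatility factor and randomly drawn loadings, we also determine the mean squared error of the best unrestricted linear filter based on $n$ series. If the common shocks have tail index $\nu$, its exact order is $(\log n)^{-\nu/2}$ with Gaussian and $(\log n)^{-\nu}$ with Student idiosyncratic shocks. If all shocks are Gaussian and the loadings fill a spherical shell, it is $n^{-\omega+o(1)}$, where $\omega<1$ is a harmonic measure. In that model, a blockwise modification of the proxy restores one factor, the rate $1/n$, and asymptotically correct conditional coverage. All results are for known parameters.

*JEL Classification*: C32, C38, C58.

*Keywords*: Volatility, Dynamic Factor Models, Logarithmic potential, Prediction intervals.

## 1 Introduction

Large panels of financial returns exhibit comovements in both their levels and their volatilities. Factor models are the usual tool for the former. In particular, the Generalized Dynamic Factor Model (GDFM) of Forni et al. (2000) is a representation result: for a stationary panel with a spectral density, it essentially requires only that finitely many dynamic eigenvalues diverge (Forni and Lippi, 2001).

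A convenient way of extending this tool to volatilities is to take logarithms of squares, which makes multiplicative volatility factors additive. Harvey et al. (1994) apply the Kalman filter to log-squared returns, and Cipollini and Kapetanios (2004) apply principal components. The most complete treatment is that of Barigozzi and Hallin (2020), hereafter BH, building on Barigozzi and Hallin (2016). They fit a GDFM with $q$ shocks to the returns, form the log-squared innovations, and fit to these a second GDFM with $Q$ shocks. Assuming that $q$ and $Q$ are finite, they obtain consistency rates and construct prediction intervals.

The second panel, however, is a function of the first, so its structure cannot be postulated freely. For squared data, it is known that products of the level factors show up as additional factors (Gorodnichenko and Ng, 2017; Renault et al., 2023). There are at most $q(q+1)/2$ such products, so finiteness is not at stake. It is also familiar that nonlinear factor structures are in general only approximately of low rank (see e.g. Feng, 2023). We know of no result that determines $Q$ from the model for the levels, or that quantifies what the level factors cost a linear analysis of log-volatilities.

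The objective of this paper is to provide both. Our main assumption is that the common level shocks have a positive conditional density. We obtain three results.

1. $Q$ is at least a number $D$ determined by the loadings and the marginal idiosyncratic distributions, whatever the volatility dynamics. The bound is sharp, and $D=\infty$ under ordinary forms of heterogeneity. In those cases the two GDFMs of BH cannot hold together.
2. No linear filter with bounded gross weight, and in particular no principal component, consistently recovers a stochastic volatility shock. This holds whether or not $Q$ is finite.
3. In a model with a single volatility factor, the best linear filter is consistent but slow, and we give matching upper and lower bounds. The rate is logarithmic in $n$ when the common shocks have power tails.

The consistency theorems of BH are not contradicted. Our results concern the scope of their assumptions and the nature of the shocks they estimate.

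Section 2 states the assumptions. Section 3 contains the three results. Section 4 draws the consequences for prediction limits and describes a remedy, and Section 5 concludes. Proofs are in the Appendix.

### Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $\|X\|_2:=(\mathrm E X^2)^{1/2}$, and $\mathbb I(\cdot)$ for indicators. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. By $x\asymp y$ we mean $cy\le x\le Cy$.

## 2 A factor model for levels and the implied volatilities

### 2.1 Model and assumptions for levels

As in BH, the innovation of return $i$ and its log-volatility proxy are
$$s_{it}=H_i'u_t+v_{it},\qquad h_{it}:=\log s_{it}^2,\qquad i\in\mathbb N,\ t\in\mathbb Z .$$
Here $u_t$ is the $q$-dimensional common shock, $H_i\ne0$ is a deterministic loading vector, and $v_{it}$ is the idiosyncratic shock. The shocks are adapted to a filtration $(\mathcal F_t)$. Let $\mathbf h_{nt}:=(h_{1t},\dots,h_{nt})'$, $d_i:=H_i/\|H_i\|$ and $x_{it}:=v_{it}/\|H_i\|$, so that
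$$h_{it}=\log\|H_i\|^2+\log(d_i'u_t+x_{it})^2. \tag{2.1}$$
We fix a date $t$ throughout.

**Assumption (L).**

*(i) $\mathrm E x_{it}^2\le M<\infty$ for all $i$.*

*(ii) There is a $\sigma$-field $\mathcal G_t\supseteq\mathcal F_{t-1}\vee\sigma(v_{it},\,i\in\mathbb N)$ given which $u_t$ has a density $p_t$ that is almost surely continuous and strictly positive on $\mathbb R^q$.*

Part (ii) holds for the usual factor GARCH and factor stochastic volatility specifications with Gaussian or Student shocks. It allows for leverage effects, and it does not restrict the dependence among the $v_{it}$'s.

### 2.2 Model and assumptions for volatilities

Let $F_i$ be the law of $x_{it}$, and call $\tau_i:=(d_i,F_i)$ the *type* of series $i$. Types belong to the product of the unit sphere and the set of laws with second moment at most $M$. With the weak topology on laws, this product is compact.

**Assumption (V).**

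*(i) The panel $(h_{it})$ is second-order stationary with spectral densities, and $\sup_i\mathrm{Var}(h_{it})<\infty$.*

*(ii) The empirical distribution of $\tau_1,\dots,\tau_n$ converges weakly to a distribution $\mu$.*

Part (ii) always holds along a subsequence, and it holds almost surely if the types are drawn i.i.d.

Let $\lambda_{nk}(\theta)$ be the $k$-th largest eigenvalue of the spectral density matrix of $\mathbf h_{nt}$. Define $Q$ as the smallest $k\ge 0$ for which $\lambda_{n,k+1}(\theta)$ is essentially bounded, uniformly in $n$, with $Q=\infty$ if there is none. A GDFM with $k$ shocks implies $Q\le k$ (BH, Lemma 3).

Choose one unit vector $d$ on each line through the origin. Let $\mathcal V_d$ be the vector space of signed measures spanned by the laws $F$ with $(d,F)\in\operatorname{supp}\mu$ and the reflections of the laws $F$ with $(-d,F)\in\operatorname{supp}\mu$. Put
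$$D:=\sum_d\dim\mathcal V_d\in\{1,2,\dots,\infty\}.$$

## 3 Number of factors, consistency, and rates

### 3.1 The number of log-volatility factors

**Proposition 1.** *Let Assumptions (L) and (V) hold.*

*(a) $Q\ge D$. More precisely, for every finite $k\le D$, $\lambda_{nk}(\theta)\to\infty$ for almost all $\theta$, and the divergence is linear in the sense that*
$$\limsup_{n\to\infty}\int_{-\pi}^{\pi}\log^+\frac{n}{\lambda_{nk}(\theta)}\,d\theta<\infty .$$

*(b) If the shocks are i.i.d. over time, $u_t,v_{1t},v_{2t},\dots$ are independent, and every $\tau_i$ lies in $\operatorname{supp}\mu$, then $Q=D$.*

*(c) $D=\infty$ if $\operatorname{supp}\mu$ contains infinitely many directions, or if it contains, in one direction, infinitely many positive rescalings of a law other than $\delta_0$.*

For $q\ge2$, therefore, loadings drawn from a density give $Q=\infty$ whatever the idiosyncratic distributions. For $q=1$, the same is true if the standardized idiosyncratic shocks share one law and the signal-to-noise ratios are continuously distributed. Neither conclusion requires any conditional heteroskedasticity.

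**Remark 1** (Support of the common shocks). Positivity of $p_t$ cannot be dropped. In the setting of part (b), let $\|u_t\|\le1$ and let the $x_{it}$'s follow the arcsine law on $[-1,1]$. By (A1) below, $\mathrm E[h_{it}\mid u_t]$ is constant, so $Q=0$ for any loadings.

**Remark 2** (Small estimates of $Q$). An infinite $Q$ need not be visible in a scree plot. Take independent Gaussian shocks, with common variance shares bounded away from one. Truncating the series (A5) after $m$ terms gives a matrix of rank $O(m^q)$ and a remainder of norm $O(ne^{-cm})$. Hence only $O(\log^qn)$ eigenvalues exceed a suitable constant.

### 3.2 Recovering volatility shocks

One might hope that the additional factors are harmless. To examine this, call *volatility shock* any square-integrable $\mathcal G_t$-measurable variable $\varepsilon_t$ that is not almost surely equal to an $\mathcal F_{t-1}$-measurable one. The leading example is the innovation of a stochastic volatility factor. GARCH news that depend on $u_t$ are not covered by this definition.

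A *linear filter* is a variable $a'\mathbf h_{nt}+b$, where $a\in\mathbb R^n$ and $b\in\mathbb R$ are $\mathcal F_{t-1}$-measurable. It may thus depend on the past in any way. Its *gross weight* is $|a|_*:=\sum_i\|a_i\|_2$. Let
$$\mathcal R_n:=\inf_{a,b}\ \mathrm E(\varepsilon_t-a'\mathbf h_{nt}-b)^2 .$$

The population version of the BH estimator of the log-volatility shocks is $n^{-1}\mathbf R_n'\mathbf M_n(L)(\mathbf h_{nt}-\mathrm E\mathbf h_{nt})$. There, $\mathbf M_n(0)=\mathbf I_n$ and the columns of $\mathbf R_n$ have norm $\sqrt n$. Each coordinate is therefore a linear filter with $|a|_*\le1$, however many factors are extracted.

Consider an event $\mathcal A\in\mathcal G_t$ and a positive nonincreasing function $\underline p$. Call the pair *admissible* if, on $\mathcal A$:

- $\varepsilon_t$ is bounded and does not coincide almost surely with an $\mathcal F_{t-1}$-measurable variable;
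- $p_t(u)\ge\underline p(\|u\|)$ for all $u$.

Admissible pairs always exist under (L). For such a pair, put
$$\Delta(R)^2:=\sup_i\mathrm E\big[\mathbb I(\mathcal A)\,\mathbb I(|x_{it}|>R)\log^2(2|x_{it}|/R)\big].$$

**Proposition 2.** *Let Assumption (L) hold and let $\varepsilon_t$ be a volatility shock.*

*(a) For every $K<\infty$ there is $c>0$ such that $\mathrm E(\varepsilon_t-a'\mathbf h_{nt}-b)^2\ge c$ for all $n$ and all linear filters with $|a|_*\le K$.*

*(b) Suppose also that $\mathrm{Var}(\mathbf h_{nt}\mid\mathcal F_{t-1},\varepsilon_t)\ge c_0\mathbf I_n$ almost surely, for some $c_0>0$ and all $n$. Then, for every admissible pair,*
$$\mathcal R_n\ge c\,\sup_{R>0}\ \min\Big\{R^q\,\underline p(2R),\ \frac1{n\Delta(R)^2}\Big\}.$$

The reason is the following. There is a way of averaging over common shocks of size $R$ that removes from $h_{it}$ all trace of $x_{it}$ whenever $|x_{it}|\le R$. The same average works for all $i$. A linear filter commutes with this average, so it cannot track $\varepsilon_t$ for all common shocks of that size.

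### 3.3 Exact rates

We now take a model with exactly one volatility factor, a simple case of the nested structure of Chicheportiche and Bouchaud (2015).

**Assumption (M).**

*(i) $u_t=e^{f_t/2}z_t$ and $v_{it}=e^{f_t/2}\eta_{it}$, where $f_t=\rho f_{t-1}+\varepsilon_t$ is stationary, $0<|\rho|<1$, and $\varepsilon_t\sim N(0,\sigma^2)$ with $\sigma>0$.*

*(ii) The $z_t$'s are centred, with finite variance and a common continuous positive density $p$. The $\eta_{it}$'s are all standard normal, or all Student with $\nu_0>2$ degrees of freedom. All the variables $\varepsilon_t,z_t,\eta_{it}$ are independent, and they generate $(\mathcal F_t)$.*

*(iii) The $H_i$'s are drawn i.i.d., independently of the shocks, from a law with compact support in $\mathbb R^q\setminus\{0\}$ and with a density bounded away from zero on some open set.*

Statements under (M) are conditional on the loadings and hold for almost every draw. Assumptions (L) and (V) are satisfied, with $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\varepsilon_t,\eta_{it},i\in\mathbb N)$, and $Q=\infty$ by Proposition 1.

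Let $\mathcal S_n$ be the mean squared error of the linear regression of $f_t$ on $\mathbf h_{nt}$. Let $\mathcal P_n$ be that of its regression on $\{\mathbf h_{ns},s\le t\}$. Then
$$\mathcal R_n\le\mathcal P_n\le\mathcal S_n .$$
Moreover, $\rho^2\mathcal P_n$ is the excess risk of the best linear predictor of $h_{i,t+1}$ over $\mathrm E[h_{i,t+1}\mid\mathcal F_t]$. Without level factors, all three quantities would be of order $1/n$.

**Proposition 3.** *Under Assumption (M), the following hold as $n\to\infty$, and also with $\mathcal P_n$ or $\mathcal S_n$ in place of $\mathcal R_n$.*

*(a) If $p(z)\asymp(1+\|z\|)^{-q-\nu}$ with $\nu>2$, and $\eta_{it}$ is Gaussian, then $\mathcal R_n\asymp(\log n)^{-\nu/2}$.*

*(b) If $p$ is as in (a) and $\eta_{it}$ is Student, then $\mathcal R_n\asymp(\log n)^{-\nu}$.*

*(c) If $ce^{-C\|z\|^\vartheta}\le p(z)\le Ce^{-c\|z\|^\vartheta}$ with $0<\vartheta\le2$, and $\eta_{it}$ is Gaussian, then $-\log\mathcal R_n\asymp(\log n)^{\vartheta/2}$.*

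*(d) Let $z_t\sim N(0,\mathbf I_q)$ and let $\eta_{it}$ be Gaussian. Write $r(H):=\|H\|^2/(1+\|H\|^2)$ for the common share of variance, and let $I=[r_-,r_+]$ with $0<r_-<r_+<1$. If the loading density is supported by $\{H:r(H)\in I\}$ and is bounded away from zero there, then*
$$\mathcal R_n=n^{-\omega+o(1)},$$
*where $\omega\in(0,1)$ is the harmonic measure of $I$, seen from the origin, in the unit disc slit along $I$.*

**Remark 3** (Extrapolation). A series with $H_i=0$ would measure $f_t$ without contamination. The filters that attain the rates extrapolate from the observed loadings to $H=0$, using weights of both signs. By Proposition 2(a), their gross weight must diverge. That harmonic measure governs the accuracy of analytic continuation is classical; see Trefethen (2020), and Grabovsky and Hovsepyan (2020), whose Hilbert space duality we also use.

**Remark 4** (The exponent). Let $\Pi(x):=(x-r_-)(x-r_+)(1-r_-x)(1-r_+x)$. The real part of a primitive of $\Pi^{-1/2}$ is harmonic in the slit disc and constant on each boundary component. Hence
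$$\omega=\int_{-1}^0\Pi(x)^{-1/2}dx\Big/\int_{-1}^{r_-}\Pi(x)^{-1/2}dx .$$
For common shares between 20% and 60%, $\omega\approx0.45$.

## 4 Conditional prediction intervals

Given a predictor $\tilde h_n$ of $h_{i,t+1}$, the BH prediction limits for $s_{i,t+1}$ take the form $\mathsf q_n\exp(\tilde h_n/2)$, where $\mathsf q_n$ is an unconditional quantile. This calibration secures unconditional coverage. The conditional probability of falling below the limit is
$$\alpha_n:=\mathrm P\big(s_{i,t+1}\le\mathsf q_ne^{\tilde h_n/2}\mid\mathcal F_t\big).$$
Under (M), $e^{-\rho f_t/2}s_{i,t+1}$ is independent of $\mathcal F_t$ and has a continuous, strictly increasing distribution function $G$.

The difficulty disappears if the common shocks are removed before taking logarithms. This is in the spirit of the residual-based volatility factors of Connor et al. (2006), and it can be done exactly with the blocks of size $q+1$ that BH already use. In block $k=1,\dots,m:=\lfloor n/(q+1)\rfloor$, let $\mathbf s_t^{(k)}$ be the vector of innovations and $\mathbf H^{(k)}$ the $(q+1)\times q$ loading matrix. Choose a unit vector $\mathbf c_k$ with $\mathbf c_k'\mathbf H^{(k)}=0$, and put
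$$h^\circ_{kt}:=\log\big(\mathbf c_k'\mathbf s_t^{(k)}\big)^2,\qquad \tilde f_t:=\frac1m\sum_{k=1}^m(h_{kt}^\circ-\mathrm Eh^\circ_{kt}).$$

**Proposition 4.** *Let Assumption (M) hold. Fix $i$ and $\alpha\in(0,1)$ with $\alpha\ne G(0)$.*

*(a) Let $\tilde h_n=b_n+\sum_{k\ge0}a_{nk}'\mathbf h_{n,t-k}$, with deterministic coefficients such that $\sup_n\sum_k\|a_{nk}\|_1<\infty$. Then $\liminf_n\mathrm E|\alpha_n-\alpha|>0$ for every deterministic sequence $\mathsf q_n$.*

*(b) The panel $(h^\circ_{kt})$ follows an exact one-factor model with factor $f_t$, and $\mathrm E(\tilde f_t-f_t)^2=O(1/n)$. With $\tilde h_n=\rho\tilde f_t$ and $\mathsf q_n=G^{-1}(\alpha)$, we have $\mathrm E|\alpha_n-\alpha|=O(n^{-1/2})$.*

Part (a) covers the population BH predictor with a fixed number of factors and lags, as long as its coefficients remain bounded. Part (b) shows that the returns do contain the information that those predictors miss.

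## 5 Conclusions

Under a positive conditional density for the common shocks, a finite number of log-volatility factors is a strong homogeneity restriction on the return loadings and idiosyncratic laws. Independently of that number, the level factors prevent principal components of log-squared innovations from recovering stochastic volatility shocks. In the multiplicative model, the best linear filter converges only logarithmically under power tails, and blockwise removal of the common shocks restores the usual rate.

These results are asymptotic in $n$ and take the parameters as known. We have not assessed the size of the effects in samples, nor studied the blockwise proxies with estimated loadings.

## A Technical Appendix

### A.1 Proof of Proposition 1

For a type $\tau=(d,F)$, define the locally integrable function $U_\tau(u):=\int\log(d'u+x)^2F(dx)$.

**Lemma A1.** *Modulo constants, the span of $\{U_\tau:\tau\in\operatorname{supp}\mu\}$ has dimension $D$.*

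*Proof.* The function $U_{(d,F)}$ is linear in $F$, and it is unchanged when $d$ and $F$ are both reflected. So let $d_1,\dots,d_m$ be pairwise nonparallel unit vectors. Let $g_l(y):=\int\log(y+x)^2N_l(dx)$, where the $N_l$'s are finite signed measures with finite second moments. We must show that if $\sum_lg_l(d_l'u)$ is constant, then every $N_l$ vanishes.

We use the differentiation argument of Diaconis and Shahshahani (1984). For each $l\ge2$, differentiate in the sense of distributions along a vector orthogonal to $d_l$ but not to $d_1$. Then differentiate along $d_1$. This gives $g_1^{(m)}=0$, so the Fourier transform of $g_1$ is supported at the origin.

Away from the origin, the transform of $\log y^2$ is $-2\pi/|\xi|$. That of $g_1$ is therefore $-2\pi\widehat N_1(-\xi)/|\xi|$. Hence $N_1=0$, and likewise for the other $N_l$'s. $\square$

*Part (a).* Choose $\tau^1,\dots,\tau^k\in\operatorname{supp}\mu$ such that the $U_{\tau^l}$'s are linearly independent modulo constants. There exist $\psi_1,\dots,\psi_k\in C_c^\infty(\mathbb R^q)$ with $\int\psi_j=0$ and $\int\psi_jU_{\tau^l}=\delta_{jl}$. The functions
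$$\Psi_j(d,x):=\int\psi_j(u)\log(d'u+x)^2du$$
are continuous. Since $\int\psi_j=0$, they tend to zero as $|x|\to\infty$, uniformly in $d$. Thus $\ell_j(\tau):=\int\Psi_j(d,x)F(dx)=\int\psi_jU_\tau$ is bounded and continuous in $\tau$. As $\ell_j(\tau^l)=\delta_{jl}$, the Gram matrix of $\ell_1,\dots,\ell_k$ in $L^2(\mu)$ is positive definite.

Let $\mathcal B\in\mathcal G_t$ be the event that $p_t\ge\delta$ on the supports of all the $\psi_j$'s. By (L), $\mathrm P(\mathcal B^c)\to0$ as $\delta\to0$. The variables
$$W_j:=\mathbb I(\mathcal B)\,\psi_j(u_t)/p_t(u_t)$$
are bounded and satisfy $\mathrm E[W_j\mid\mathcal G_t]=0$. By (2.1),
$$\mathrm E[h_{it}W_j]=\mathrm E[\mathbb I(\mathcal B)\Psi_j(d_i,x_{it})]=\ell_j(\tau_i)+O(\mathrm P(\mathcal B^c)),$$
uniformly in $i$. Fix $\delta$ small. The $n\times k$ matrix $\mathbf C_n:=\mathrm E[\mathbf h_{nt}W']$ then has bounded entries, and (V)(ii) gives $c\mathbf I_k\le\mathbf C_n'\mathbf C_n/n\le C\mathbf I_k$ for large $n$.

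Consider the process $y_s:=\mathbf C_n'(\mathbf h_{ns}-\mathrm E\mathbf h_{ns})/n$. Let $\Sigma_n(\theta)$ be its spectral density and $\Omega_n$ the covariance matrix of its linear innovation. The vector $W$ is orthogonal to $y_s$ for $s<t$, and $\mathrm E[y_tW']=\mathbf C_n'\mathbf C_n/n$. The Cauchy–Schwarz inequality therefore yields $\Omega_n\ge c\mathbf I_k$. By the determinant formula of Wiener and Masani (1957),
$$\frac1{2\pi}\int_{-\pi}^\pi\log\det\big(2\pi\Sigma_n(\theta)\big)d\theta=\log\det\Omega_n\ge-C .$$
Also, $\int\operatorname{tr}\Sigma_n=\mathrm E\|y_t\|^2\le C$ by (V)(i). Since
$$\log^+\big(1/\lambda_{\min}(\Sigma_n)\big)\le-\log\det\Sigma_n+k\log^+\operatorname{tr}\Sigma_n,$$
the left-hand side has bounded integral.

The Courant–Fischer theorem, applied to the range of $\mathbf C_n$, gives $\lambda_{nk}(\theta)\ge cn\lambda_{\min}(\Sigma_n(\theta))$. This proves the integral bound. By Fatou's lemma, $\limsup_n\lambda_{nk}(\theta)/n>0$ almost everywhere. As $\lambda_{nk}(\theta)$ is nondecreasing in $n$, it diverges.

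*Part (b).* Here $h_{it}=\log\|H_i\|^2+U_{\tau_i}(u_t)+\xi_{it}$. The $\xi_{it}$'s have bounded variances, are mutually orthogonal, and are orthogonal to functions of $u_t$. By Lemma A1, the constant spectral density is the sum of a matrix of rank at most $D$ and a bounded diagonal matrix. Hence $Q\le D$.

*Part (c).* The first case is immediate. For the second, suppose that the rescalings of $F\ne\delta_0$ by distinct $\sigma_j>0$ satisfy a linear relation with coefficients $\beta_j$. Integrating $|x|^\gamma$ gives $\sum_j\beta_j\sigma_j^\gamma=0$ for all $\gamma\in(0,2)$, so all $\beta_j$'s vanish. $\square$

### A.2 Proof of Proposition 2

**Lemma A2.** *There exist a bounded function $\psi$ on $\mathbb R^q$, supported by $\{\|u\|\le2\}$ and with $\int\psi=1$, a constant $c_\psi\in\mathbb R$, and a function $\Lambda$ with $0\le\Lambda(x)\le2\,\mathbb I(|x|>1)\log(2|x|)$, such that $\psi_R:=R^{-q}\psi(\cdot/R)$ satisfies*
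$$\int\psi_R(u)\log(d'u+x)^2du=2\log R+c_\psi+\Lambda(x/R)$$
*for all unit vectors $d$, all $x\in\mathbb R$ and all $R>0$.*

*Proof.* Take a smooth $k\ge0$, supported by $[1,4]$, such that $k(\|u\|^2)$ is a probability density on $\mathbb R^2$. For $q=2j+2$, let $\psi(u):=(-1/\pi)^jk^{(j)}(\|u\|^2)$. Integrating out two coordinates lowers $j$ by one. For odd $q$, integrate out one coordinate of the function constructed in dimension $q+1$.

All these functions are radial and have the same one-dimensional marginal. That marginal is the law of $\varrho\cos\theta$, where $\theta$ is uniform and $\varrho\in[1,2]$ is independent of $\theta$. By Jensen's formula,
$$\frac1{2\pi}\int_0^{2\pi}\log(x+\varrho\cos\theta)^2d\theta=2\log(\varrho/2)+2\operatorname{arccosh}\max(1,|x|/\varrho). \tag{A1}$$
Average over $\varrho$, use $\operatorname{arccosh}y\le\log2y$, and rescale. $\square$

*Existence of admissible pairs.* Choose decreasing $\delta_k>0$ with $\mathrm P(\inf_{\|u\|\le k}p_t<\delta_k)\le2^{-k}$. The events
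$$\mathcal A_j:=\{|\varepsilon_t|\le j\}\cap\bigcap_{k\ge j}\Big\{\inf_{\|u\|\le k}p_t\ge\delta_k\Big\}$$
increase to an event of probability one. If $\varepsilon_t$ agreed with an $\mathcal F_{t-1}$-measurable variable on each of them, it would be an almost sure limit of such variables, which is excluded. So some $\mathcal A_j$ is admissible, with $\underline p(r)=\delta_{\max(j,\lceil r\rceil)}$.

*The basic inequality.* Fix an admissible pair. With the convention $0/0=0$, put
$$\phi:=\mathbb I(\mathcal A)\Big(\varepsilon_t-\frac{\mathrm E[\varepsilon_t\mathbb I(\mathcal A)\mid\mathcal F_{t-1}]}{\mathrm P(\mathcal A\mid\mathcal F_{t-1})}\Big),\qquad W_R:=\phi\,\frac{\psi_R(u_t)}{p_t(u_t)} .$$
Then $\phi$ is bounded, $\mathrm E[\phi\mid\mathcal F_{t-1}]=0$, and $\kappa:=\mathrm E[\phi\varepsilon_t]=\mathrm E\phi^2>0$. Moreover, $\mathrm EW_R^2\le C/(R^q\underline p(2R))$.

Consider a filter with $|a|_*<\infty$ whose error $\mathcal E:=\varepsilon_t-a'\mathbf h_{nt}-b$ is square-integrable. Write $\mathcal E(u)$ for the error with $u_t$ replaced by $u$ in (2.1). By Lemma A2,
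$$\mathrm E[W_R\mathcal E\mid\mathcal G_t]=\phi\int\psi_R(u)\mathcal E(u)du=\phi\Big(\varepsilon_t-b_R-\sum_ia_i\Lambda(x_{it}/R)\Big), \tag{A2}$$
where $b_R$ is $\mathcal F_{t-1}$-measurable. The term $\phi b_R$ is integrable because all the other terms are, and so it has mean zero. Hence
$$J(R):=\mathrm E[W_R\mathcal E]=\kappa-\sum_i\mathrm E[a_i\phi\Lambda(x_{it}/R)]. \tag{A3}$$
The Cauchy–Schwarz inequality now gives
$$\kappa\le C\|\mathcal E\|_2\big(R^q\underline p(2R)\big)^{-1/2}+C|a|_*\Delta(R). \tag{A4}$$

*Part (a).* Since $\log2y\le y$, we have $\Delta(R)^2\le M/R^2$. Choose $R$ so that the last term of (A4) is at most $\kappa/2$ whenever $|a|_*\le K$.

*Part (b).* Conditioning on $\mathcal F_{t-1}$ and $\varepsilon_t$ gives $\|\mathcal E\|_2^2\ge c_0\mathrm E\|a\|^2\ge c_0|a|_*^2/n$. Substitute this into (A4). $\square$

### A.3 Proof of Proposition 3

It suffices to bound $\mathcal R_n$ from below and $\mathcal S_n$ from above.

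**Preliminaries.** Under (M), $h_{it}=f_t+\log(H_i'z_t+\eta_{it})^2$. The variables $H'z+\eta$ have densities and variances bounded uniformly over the loading support. The fourth moments of the $h_{it}$'s are therefore uniformly bounded. Define
$$g(w):=\mathrm E\log(\sqrt{2w}+\eta)^2-\mathrm E\log\eta^2,\qquad w_H:=(H'z_t)^2/2 .$$
Conditioning on $z_t$ shows that $\mathrm{Var}(\mathbf h_{nt}\mid\mathcal F_{t-1},\varepsilon_t)=\mathbf K_n+\operatorname{diag}(V(H_i))$. Here $\mathbf K_n$ is the covariance matrix of the $g(w_{H_i})$'s and, with $\tilde\eta$ an independent copy of $\eta$,
$$V(H):=\tfrac12\mathrm E\big[\log(H'z+\eta)^2-\log(H'z+\tilde\eta)^2\big]^2 .$$
The function $V$ is positive, and it is lower semicontinuous by Fatou's lemma. It is thus bounded away from zero on the loading support, and Proposition 2(b) applies.

We use the admissible pair $\mathcal A=\{|f_{t-1}|\le1,|\varepsilon_t|\le1\}$ and $\underline p(r)=e^{-q}\inf_{\|z\|\le er}p(z)$.

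**Lower bounds in (a) and (c).** For Gaussian $\eta$ and $R\ge1$, we have $\Delta(R)^2\le Ce^{-cR^2}$. Take $R$ equal to a large multiple of $\sqrt{\log n}$, so that $n\Delta(R)^2\le1$. Then $\mathcal R_n\ge c\min\{R^q\underline p(2R),1\}$, which gives both bounds.

**Lower bound in (b).** We may assume $\|\mathcal E\|_2\le\sigma$, so that $|a|_*\le C\sqrt n$. Condition on $\mathcal F_{t-1}$ and $\varepsilon_t$. On $\mathcal A$, the variable $x_{it}$ is then Student with a uniformly bounded scale. By the binomial series, there is a constant $R_0\ge 1$ such that its density for $|x|>R_0/2$ equals
$$\sum_{k\ge0}c_{ik}|x|^{-1-\nu_0-2k},\qquad |c_{ik}|\le C(R_0/2)^{2k}.$$
The integrals $\int\Lambda(x)|x|^{-1-\nu_0-2k}dx$ are bounded in $k$. So (A3) gives, for $R\ge R_0$,
$$J(R)=\kappa-\sum_{k\ge0}\beta_k(R_0/R)^{\nu_0+2k},\qquad|\beta_k|\le C\sqrt n\,4^{-k}.$$
The terms with $k\ge m:=\lceil\log n\rceil$ contribute at most $Cn^{-1/2}$.

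The distance in $L^2(0,1)$ from $y^{\gamma}$ to the span of the $y^{\gamma_k}$'s, for distinct exponents greater than $-1/2$, is
$$(2\gamma+1)^{-1/2}\prod_k\frac{|\gamma-\gamma_k|}{\gamma+\gamma_k+1}$$
(Borwein and Erdélyi, 1995, Section 4.2). Apply this with $y=R_0/R$, $\gamma=(\nu-1)/2$ and $\gamma_k=\gamma+\nu_0+2k$. For large $n$,
$$\Big(\int_{R_0}^\infty J(R)^2R^{-\nu-1}dR\Big)^{1/2}\ge c\prod_{k<m}\frac{\nu_0+2k}{\nu_0+2k+\nu}-Cn^{-1/2}\ge cm^{-\nu/2}.$$

On the other hand, the first equality in (A2) implies
$$J(R)^2\le CR^{-q}\,\mathrm E\Big[\mathbb I(\mathcal A)\int_{\|u\|\le2R}\mathcal E(u)^2du\Big].$$
By Fubini's theorem and the lower bound on $p_t$,
$$\int_{R_0}^\infty J(R)^2R^{-\nu-1}dR\le C\,\mathrm E\Big[\mathbb I(\mathcal A)\int\mathcal E(u)^2(1+\|u\|)^{-q-\nu}du\Big]\le C\|\mathcal E\|_2^2 .$$
Hence $\mathcal R_n\ge c(\log n)^{-\nu}$.

**Upper bounds: reduction to a weight function.** Write $\mathrm E_H$ for expectation over the loading law.

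**Lemma A3.** *Let $a_n(H)$ be deterministic functions with $\mathrm E_Ha_n=1$ and $\mathrm E_Ha_n^2<\infty$, and put $A_n:=\mathrm E_H[a_n(H)g(w_H)]$, a function of $z_t$. For almost every draw of the loadings and all large $n$ of the form $2^j$,*
$$\mathcal S_n\le2\,\mathrm{Var}(A_n)+C(\log n)^2\,\mathrm E_Ha_n^2/n .$$

*Proof.* Treat the loadings as random. Given $(f_t,z_t)$, the variables $a_n(H_i)(h_{it}-\mathrm E\log\eta^2)$ are i.i.d. with mean $f_t+A_n$. Their average differs from that mean by a term with second moment at most $C\mathrm E_Ha_n^2/n$. Apply Markov's inequality to the second moment of this term given the loadings, at $j^2$ times that bound, and use the Borel–Cantelli lemma. $\square$

Since $\mathcal S_n$ is nonincreasing, dyadic $n$ suffice for all the stated rates.

**The weights for (a)–(c).** Write $H=e^{y/2}d$ with $\|d\|=1$. By (M)(iii), the loading law dominates a positive multiple of $dy\,\varsigma(dd)$, with $y$ restricted to some compact interval and $\varsigma$ some probability measure on the sphere.

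Let $B$ be the convolution of $2m+2$ uniform densities of equal width, supported by that interval. Then $B$ is of class $C^{2m}$, and $|B^{(k)}|\le(Cm)^{k+1}$ for $k\le2m$. Put
$$P_m(\lambda):=\prod_{j=1}^m(1-\lambda/j),$$
and let $P$ be a divisor of $P_m^2$ with $P(0)=1$. Define $a_n$ as the density, with respect to the loading law, of the signed measure $[P(-\partial_y)B](y)\,dy\,\varsigma(dd)$. Then $\mathrm E_Ha_n=1$ and
$$|a_n|\le Cm\prod_{j\le m}(1+Cm/j)^2\le e^{Cm}.$$
Take $m=\lfloor c\log n\rfloor$ with $c$ small enough that $\mathrm E_Ha_n^2\le\sqrt n$.

Let $\Theta:=w\,d/dw$. Integration by parts gives $A_n=\iint[P(\Theta)g](w_H)B(y)\,dy\,\varsigma(dd)$. By Jensen's inequality and Lemma A3,
$$\mathcal S_n\le2\sup_H\mathrm E\big[P(\Theta)g(w_H)\big]^2+Cn^{-1/4},$$
where the supremum is over the loading support. It remains to bound that supremum.

**Upper bounds in (a) and (c).** For Gaussian $\eta$, the variable $(\sqrt{2w}+\eta)^2$ is $\chi^2_{1+2N}$, with $N$ Poisson of mean $w$. The integral formula for the digamma function then gives
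$$g(w)=\int_0^1\frac{1-e^{-wx}}{x\sqrt{1-x}}\,dx .$$
Take $P=P_m$, the operator underlying the Post–Widder inversion formula (Widder, 1941). The operator $1-\Theta/j$ maps the Gamma$(j,1)$ distribution function to the Gamma$(j+1,1)$ one. So, with $S\sim\mathrm{Gamma}(m+1,1)$ independent of $z_t$,
$$0\le P_m(\Theta)g(w)=\int_0^1\frac{\mathrm P(S\le wx)}{x\sqrt{1-x}}\,dx\le\mathrm E\big[\mathbb I(w>S)\log(4w/S)\big].$$
Therefore
$$\mathrm E[P_m(\Theta)g(w_H)]^2\le\mathrm E\big[\mathbb I(w_H>S)\log^2(4w_H/S)\big].$$

In case (a), $\mathrm P(w_H>s)\le Cs^{-\nu/2}$ for all $s>0$. The right-hand side is then at most $C\,\mathrm ES^{-\nu/2}\le Cm^{-\nu/2}$.

In case (c), use $\log^4(4y)\le Cy$ for $y\ge1$ and the Cauchy–Schwarz inequality. The right-hand side is at most
$$C\big[\mathrm P(S<m/2)+\mathrm P(w_H>m/2)\big]^{1/2}\le Ce^{-cm^{\vartheta/2}}.$$

**Upper bound in (b).** A Student variable is a standard normal divided by $\sqrt T$, with $T\sim\chi^2_{\nu_0}/\nu_0$ independent. The Student function $g$ is thus the expectation of the Gaussian one at $wT$. It is smooth, and
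$$P_m(\Theta)g(w)=\int_0^1\frac{\mathrm P(S\le wxT)}{x\sqrt{1-x}}\,dx .$$
For $0<\operatorname{Re}\lambda<m+1$, Fubini's theorem gives the Mellin transform
$$\int_0^\infty P_m(\Theta)g(w)\,w^{-\lambda-1}dw=\frac{\mathrm{Beta}(\lambda,\frac12)}{\lambda}\cdot\frac{\Gamma(m+1-\lambda)}{m!}\cdot\Big(\frac2{\nu_0}\Big)^\lambda\frac{\Gamma(\nu_0/2+\lambda)}{\Gamma(\nu_0/2)} .$$

Fix an integer $k\ge(\nu_0+\nu)/2$ and, for $m>k$, take $P=P_m^2/P_k$. Applying $\Theta$ multiplies the transform by $\lambda$. So the transform of $P(\Theta)g$ is the expression above multiplied by
$$\frac{P_m(\lambda)}{P_k(\lambda)}=\frac{k!}{\Gamma(k+1-\lambda)}\cdot\frac{\Gamma(m+1-\lambda)}{m!}.$$
On the line $\operatorname{Re}\lambda=\nu/4$:

- the Beta function is bounded;
- $|\Gamma(m+1-\lambda)|/m!\le Cm^{-\nu/4}$;
- $\Gamma(\nu_0/2+\lambda)/\Gamma(k+1-\lambda)$ is bounded, by Stirling's formula and the choice of $k$.

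The transform is therefore at most $Cm^{-\nu/2}/|\lambda|$ in modulus on that line. By Plancherel's theorem,
$$\int_0^\infty[P(\Theta)g(w)]^2w^{-\nu/2-1}dw\le Cm^{-\nu}.$$
The density of $w_H$ is at most $Cw^{-\nu/2-1}$, which completes the proof of (b).

**The Gaussian covariance.** The log-squares of two jointly normal centred variables with correlation $x$ have covariance $2\arcsin^2x$; the series form of this identity is given by Harvey et al. (1994). With $r_i:=r(H_i)$, it follows that
$$(\mathbf K_n)_{ij}=\sum_{k\ge1}\kappa_kr_i^kr_j^k(d_i'd_j)^{2k},\qquad\kappa_k:=\frac{4^k}{k^2\binom{2k}k}\asymp k^{-3/2}. \tag{A5}$$
Let $d$ be uniform on the sphere. For any unit vector $d_0$, put $m_k:=\mathrm E(d'd_0)^{2k}\asymp k^{-(q-1)/2}$.

**Upper bound in (d).** Let $\varpi$ be harmonic measure at $0$ in the slit disc, so that $\varpi(I)=\omega$. On the circle, $\varpi$ is dominated by normalized arc length. On $I$, it is dominated by harmonic measure for the complement of $I$ in the Riemann sphere, and hence by a multiple of the arcsine density. That density belongs to $L^{4/3}(I)$.

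For a polynomial $\Phi(\zeta)=\sum_k\Phi_k\zeta^k$, Hölder's inequality thus gives $\int_I|\Phi|^{1/2}d\varpi\le C\|\Phi\|_{L^2(I)}^{1/2}$. We have $\log|\Phi(0)|\le\int\log|\Phi|\,d\varpi$. Applying Jensen's inequality on each boundary component yields
$$|\Phi(0)|\le C\|\Phi\|_{L^2(I)}^{\omega}\Big(\sum_k|\Phi_k|^2\Big)^{(1-\omega)/2}.$$
By density, this extends to all square-summable coefficient sequences.

Let $\mathsf M:\ell^2\to L^2(I)$ map such a real sequence to its power series, and let $\mathbf e_0:=(1,0,\dots)$. The ridge regression identity gives
$$\min_\beta\Big\{\|\mathbf e_0-\mathsf M^*\beta\|^2+\frac{\|\beta\|^2}n\Big\}=\langle\mathbf e_0,(\mathbf I+n\mathsf M^*\mathsf M)^{-1}\mathbf e_0\rangle=\sup_{\|\Phi\|^2+n\|\mathsf M\Phi\|^2\le1}\Phi_0^2\le Cn^{-\omega}.$$
Since $(\mathsf M^*\beta)_k=\int_I\beta(r)r^kdr$, the minimizer satisfies $\int_I\beta\to1$. After normalization, we obtain $\beta$ with
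$$\int_I\beta=1,\qquad\sum_{k\ge1}\Big(\int_I\beta(r)r^kdr\Big)^2+\frac1n\int_I\beta^2\le Cn^{-\omega}.$$

In the coordinates $(r,d)$, let $a_n$ be the density, with respect to the loading law, of $\beta(r)dr$ times the uniform law of $d$. Then $\mathrm E_Ha_n^2\le C\int_I\beta^2$. By (A5),
$$\mathrm{Var}(A_n)=\sum_{k\ge1}\kappa_km_k\Big(\int_I\beta(r)r^kdr\Big)^2 .$$
Lemma A3 now gives $\mathcal S_n\le Cn^{-\omega}\log^2n$.

**Lower bound in (d).** Conditioning on $\mathcal F_{t-1}$ shows that
$$\mathcal R_n=\min_{a\in\mathbb R^n}\Big\{\sigma^2\Big(1-\sum_ia_i\Big)^2+a'\mathbf K_na+\sum_iV(H_i)a_i^2\Big\}.$$
The tensor $\mathrm E\,d^{\otimes2k}$ has squared norm $m_k$, and its inner product with each $d_i^{\otimes2k}$ is $m_k$. By the Cauchy–Schwarz inequality and (A5),
$$a'\mathbf K_na=\sum_{k\ge1}\kappa_k\Big\|\sum_ia_ir_i^kd_i^{\otimes2k}\Big\|^2\ge\sum_{k\ge1}\kappa_km_k\Big(\sum_ia_ir_i^k\Big)^2 .$$
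For any real power series $\Phi$ that is analytic on the closed disc and has $\Phi(0)=1$,
$$1=\Big(1-\sum_ia_i\Big)+\sum_ia_i\Phi(r_i)-\sum_{k\ge1}\Phi_k\sum_ia_ir_i^k .$$
Another application of the Cauchy–Schwarz inequality gives
$$1\le C\mathcal R_n\Big[1+n\sup_I|\Phi|^2+\sum_{k\ge1}k^{(q+2)/2}\Phi_k^2\Big]. \tag{A6}$$

The harmonic measure of $I$ is its Green equilibrium potential (Saff and Totik, 1997, Section II.5). That is, there exist $\gamma>0$ and a probability measure $\mu_*$ on $I$ such that
$$\zeta\mapsto\gamma\int\log\Big|\frac{1-x\zeta}{\zeta-x}\Big|\,\mu_*(dx)$$
equals $1$ on $I$ and $\omega$ at $0$. Choose points $x_{1N},\dots,x_{NN}\in I$ whose empirical distribution converges to $\mu_*$, and put
$$\mathsf B_N(\zeta):=\prod_{j=1}^N\frac{\zeta-x_{jN}}{1-x_{jN}\zeta}.$$
These Blaschke products satisfy three estimates.

- By weak convergence, $|\mathsf B_N(0)|=e^{-N\omega/\gamma+o(N)}$.
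- The kernel is nonnegative and jointly lower semicontinuous on the compact set $I\times I$, so $\sup_I|\mathsf B_N|\le e^{-N/\gamma+o(N)}$.
- For every small $\delta>0$, $|\mathsf B_N|\le e^{C\delta N}$ on $|\zeta|=1+\delta$. By Cauchy's estimates, the Taylor coefficients satisfy $\sum_kk^{(q+2)/2}\mathsf B_{N,k}^2\le e^{o(N)}$.

Take $\Phi=\mathsf B_N/\mathsf B_N(0)$ with $N=\lceil\frac\gamma2\log n\rceil$. The bracket in (A6) is then at most $n^{\omega+o(1)}$, so $\mathcal R_n\ge n^{-\omega-o(1)}$. $\square$

### A.4 Proof of Proposition 4

With $\delta_n:=\tilde h_n-\rho f_t$, we have $\alpha_n=G(\mathsf q_ne^{\delta_n/2})$.

*Part (a).* The variable $-(\delta_n-\mathrm E\delta_n)/\rho$ is the error of a linear filter for $\varepsilon_t$ with weights $a_{n0}/\rho$. By Proposition 2(a), $\mathrm{Var}(\delta_n)\ge c$. By Minkowski's inequality, the fourth central moments of $\delta_n$ are bounded.

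Suppose that $\mathrm E|\alpha_n-\alpha|\to0$ along a subsequence. Then $\mathsf q_ne^{\delta_n/2}\to G^{-1}(\alpha)\ne0$ in probability. The difference between $\delta_n$ and an independent copy thus tends to zero in probability. By the fourth-moment bound it also tends to zero in $L^2$, which contradicts $\mathrm{Var}(\delta_n)\ge c$.

*Part (b).* We have $h^\circ_{kt}=f_t+\log(\mathbf c_k'\boldsymbol\eta^{(k)}_t)^2$, where $\boldsymbol\eta_t^{(k)}$ collects the $\eta_{it}$'s of block $k$. The last terms are independent across $k$ and $t$, and independent of $(f_t)$.

Some coordinate of $\mathbf c_k$ is at least $(q+1)^{-1/2}$ in absolute value. Hence $\mathbf c_k'\boldsymbol\eta_t^{(k)}$ has uniformly bounded density and variance, and its log-square has uniformly bounded variance. This gives $\mathrm E(\tilde f_t-f_t)^2\le C/n$.

Finally, replacing $G(\mathsf q_n)$ with $G(\mathsf q_ne^{\delta/2})$ amounts to shifting the Gaussian variable $\varepsilon_{t+1}$ by $-\delta$. Such a shift changes any probability by at most $C|\delta|$. Hence $\mathrm E|\alpha_n-\alpha|\le C\,\mathrm E|\delta_n|\le Cn^{-1/2}$. $\square$
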